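# The exact price of margin pursuit on separable data

Claude

*Autonomous unpublished manuscript*

**Abstract.** Margin pursuit trains a binary classifier with a convex loss that pulls every margin toward a pre-set level, from above as well as from below. We determine how far its guarantees can be improved by better features and better tuning. Suppose that unit-norm inputs of arbitrary dimension are separated by a hyperplane with margin $\theta<1/3$. With the best kernel, scale, level, and stopping time or ridge penalty, the worst-case misclassification risk from $n$ examples is
$$n^{-\frac4\pi\arctan\theta+o(1)}.$$
The same rate holds for kernel least-squares classification. If the penalty on large margins is deleted, the same gradient descent with the linear kernel has risk $O(1/(\theta^2n))$. The lower bound concerns the zero-one risk itself and uses no label noise.

## 1 Introduction

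A classifier is judged by the signs of its margins $y\,h(x)$, but it is trained through a surrogate loss that also depends on their sizes. The hinge and logistic losses never object to a large margin. Holland [11] proposed a loss that does. His *margin pursuit* procedure fixes a level $\gamma$ and penalizes deviations from it in both directions, with the aim of concentrating the margin distribution. A scale parameter $s$ moves the loss between absolute and squared deviation. He analyzes gradient descent on this loss, and suggests that it can support stronger guarantees than the hinge loss.

That analysis controls the surrogate risk relative to the best predictor in a linear model. The calibration inequality of Bartlett et al. [1], which turns surrogate risk into classification risk, compares with all measurable predictors, so the approximation error of the model must also be counted. For a two-sided loss this error is present even on separable data, because the margins of a linear separator are in general not constant.

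The natural remedy is a richer model, in which a score can rise across the separating hyperplane and then stay flat. Flatter scores have larger norm and take more data to learn. One might also hope that flatness is unnecessary, since a poor fit to the level $\gamma$ can still have the right sign. This raises the question of the best classification risk that margin pursuit can guarantee when the features and all tuning parameters are ours to choose.

**Our contributions.** We answer this question at the level of exponents. Put
$$\alpha(\theta)=\frac4\pi\arctan\theta .$$

- For every margin $\theta<1/3$, every uniformly continuous kernel with diagonal bounded away from zero, and every tuning fixed before sampling, some noiseless distribution forces misclassification risk $n^{-\alpha(\theta)-o(1)}$.
- An explicit kernel attains risk $O(n^{-\alpha(\theta)}\log n)$ on all such distributions.

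Reaching risk $\varepsilon$ therefore takes about $\varepsilon^{-\pi/(4\theta)}$ examples when $\theta$ is small. The one-sided version of the same loss needs $O(1/(\theta^2\varepsilon))$.

## 2 Algorithm introduction

We first review what is known, and then specify the procedures that our bounds cover.

### 2.1 Related work

Without a feature map, convex losses are known to fail in various ways. Long and Servedio [13] and Ben-David et al. [2] treat noisy labels. Van Rooyen et al. [21] give a noiseless example for the squared loss, and Long and Servedio [14] give one for the unhinged loss. Those examples are supported on a few points, which a richer model can fit. We borrow from [13] the idea of letting one group of examples pull the predictor in a direction that harms another group.

The closest lower bound for general kernels is that of Daniely et al. [5]. They show that a kernel method needs $\exp(\theta^{-\Omega(1)})$ examples to come within a factor $\theta^{-(1-\epsilon)}$ of the best margin error. Their construction needs label noise, as it must, since it covers the hinge loss. We follow them in averaging the kernel over rotations and in studying the predictor along one direction.

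For noiseless data, Dagan and Feldman [4] prove a lower bound $\exp(\Omega(\theta^{-r}))$, for each $r<2/5$, on non-adaptive statistical query algorithms. This concerns constant error and does not give a rate in $n$. Moreover, gradient descent on a non-quadratic loss is adaptive. Lower bounds on the squared error of kernel regression, such as [8], do not by themselves imply any sign errors.

On the positive side, Shalev-Shwartz et al. [20] use a kernel of the form $1/(1-\nu\langle x,x'\rangle)$ to approximate the sign function. They reach risk $\varepsilon$ from $\exp(O(\theta^{-1}\log(1/(\theta\varepsilon))))$ examples, which is a rate $n^{-c\theta}$. Our upper bound uses the same family of kernels with $\nu\to1$, and obtains the optimal exponent.

Under additional assumptions on the regression function, least squares can have exponentially small classification risk [16]. Cui et al. [3] compare ridge and max-margin classification under Gaussian design with source and capacity conditions. Hanneke and Kontorovich [10] give sharp bounds for the hard-margin support vector machine. To our knowledge, no earlier result determines the distribution-free exponent of a two-sided loss, or shows that it must vanish with $\theta$ whatever the kernel.

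### 2.2 Margin pursuit with a kernel

The loss of [11] is built from
$$\rho(u)=\begin{cases}u^2/2-u^4/24,&|u|\le\sqrt2,\\[2pt] \frac{2\sqrt2}{3}|u|-\frac12,&|u|>\sqrt2.\end{cases}$$
Given a level $\gamma>0$ and a scale $s>0$, a margin $u$ is charged
$$\varphi(u)=s^2\rho\big((\gamma-u)/s\big).$$
We also allow $s=\infty$, meaning $\varphi(u)=(\gamma-u)^2/2$.

Inputs lie on the unit sphere $\mathbb S$ of $\ell_2$, which contains the unit sphere of every $\mathbb R^d$. We call a positive semidefinite kernel $k$ on $\mathbb S$ *admissible* if it is uniformly continuous and $\inf_xk(x,x)>0$. Such a kernel is bounded. Examples are the linear, polynomial, Gaussian and Laplace kernels, and the tangent kernels of fully connected networks. Rotation invariance is not required.

> **Algorithm 1** (Margin pursuit with a kernel).
>
> **input:** $(x_1,y_1),\dots,(x_n,y_n)\in\mathbb S\times\{-1,1\}$
>
> **parameters:** admissible $k$, level $\gamma$, scale $s$, step size $0<\eta\le1/\sup_xk(x,x)$, horizon $T\ge1$
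>
> Start from $h_0=0$. For $t=0,\dots,T-1$, set
> $$h_{t+1}=h_t-\frac\eta n\sum_{i=1}^n\varphi'\big(y_ih_t(x_i)\big)\,y_i\,k(x_i,\cdot).$$
> **output:** $\hat h=h_T$

With the linear kernel, this is the procedure of [11] started at the origin. We also consider the *ridge version*, which for some $\lambda>0$ outputs the minimizer of $n^{-1}\sum_i\varphi(y_ih(x_i))+\lambda\|h\|^2$ in the Hilbert space of $k$.

A *configuration* is a choice of one of these two versions together with its kernel and parameters. It may depend on $n$ and $\theta$ in any way.

**Remark 1** (Normalization). Dividing $h$ and $s$ by $\gamma$ changes no prediction. We therefore take $\gamma=1$ from now on.

## 3 Theoretical analysis

**Notation.** Let $\mathcal P_\theta$ be the set of distributions on $\mathbb S\times\{-1,1\}$ for which some unit vector $w$ satisfies $y\langle w,x\rangle\ge\theta$ almost surely. The sample consists of $n$ independent draws from $P\in\mathcal P_\theta$. The risk is $R(h)=P\{y\,h(x)\le0\}$. All proofs are in the appendix.

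**Flat approximations of the sign.** A score $f(\langle w,x\rangle)$ has concentrated margins when $f$ is close to the sign function on $\theta\le|t|\le1$. Its kernel norm is governed by the size of $f$ on the complex unit disc. The first lemma gives the trade-off between these two quantities.

**Lemma 2.** *Let $\vartheta\in(0,1)$ and $N\ge1$.*

1. *There is a real power series $f(z)=\sum_jf_jz^j$ such that, for an absolute constant $C$,*
$$|f(t)-\operatorname{sign}t|\le\frac2\vartheta e^{-N\alpha(\vartheta)}\quad(\vartheta\le|t|<1),\qquad\sum_jf_j^2\le Ce^{2N(1-\alpha(\vartheta))}.$$
2. *Let $f$ be an odd polynomial with $|f-1|\le a$ on $[\vartheta,1]$ and $|f|\le B$ on the unit disc, where $B\ge1$. Then, for some $c_\vartheta>0$ depending only on $\vartheta$,*
$$a+Be^{-N}\ge c_\vartheta N^{-1/2}e^{-N\alpha(\vartheta)}.$$

**Remark 3** (Origin of the exponent). The number $\alpha(\vartheta)$ is the harmonic measure of the unit circle, seen from the origin, in the disc slit along $[-1,-\vartheta]$ and $[\vartheta,1]$. The contour integrals in the proof are classical tools [22]. The corresponding problem with a bound on the degree is solved in [7].

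**From approximation to classification.** The next lemma is a leave-one-out stability bound, in the manner of [12, 18].

**Lemma 4.** *Let $\varphi\ge0$ be convex with $1$-Lipschitz derivative, with $\varphi(0)\le1/2$ and $\varphi(u)\ge1/9$ for all $u\le1/2$. Suppose that $k(x,x)\le1$ for all $x$. Run Algorithm 1 on this loss with $\eta=1/2$ and $T=n$. Then for every distribution and every $g$ in the Hilbert space of $k$,*
$$\mathbb E\,R(\hat h)\le11\,\mathbb E\,\varphi\big(y\,g(x)\big)+\frac{11\|g\|^2+2}{n+1}.$$

**Remark 5** (The one-sided loss). The margin pursuit loss meets these conditions whenever $s\ge1$. So does its one-sided version $s^2\rho((1-u)_+/s)$. For the latter, the linear kernel and $g=\langle w,\cdot\rangle/\theta$ give $\mathbb E R(\hat h)\le13/(\theta^2n)$ on all of $\mathcal P_\theta$.

**Risk bounds, with discussion.** Lemmas 2 and 4 together give the upper bound.

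**Theorem 6** (Upper bound). *Let $n\ge8$ and $b=1-1/\log n$. Run Algorithm 1 with*
$$k(x,x')=\frac{1-b^2}{1-b^2\langle x,x'\rangle},\qquad s\in[1,\infty],\qquad\eta=\frac12,\qquad T=n.$$
*There is an absolute constant $C$ such that for all $\theta\in(0,1)$ and $P\in\mathcal P_\theta$,*
$$\mathbb E\,R(\hat h)\le C\,(\theta^{-2}+\log n)\,n^{-\alpha(\theta)}.$$

Our main result says that no configuration has a better exponent.

**Theorem 7** (Lower bound). *Let $\theta\in(0,1/3)$ and $\delta>0$. There is $n_0=n_0(\theta,\delta)$ with the following property. For every $n\ge n_0$ and every configuration, there is a finitely supported $P\in\mathcal P_\theta$ under which*
$$P\{y\,\hat h(x)<0\}\ge n^{-\alpha(\theta)-\delta}$$
*with probability at least $1-1/n$ over the sample. If the kernel is rotation invariant, the inputs can be taken in dimension at most $2n^3$.*

**Corollary 8.** *For each $\theta\in(0,1/3)$, as $n\to\infty$,*
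$$\inf_{\text{configurations}}\ \sup_{P\in\mathcal P_\theta}\ \mathbb E\,R(\hat h)=n^{-\frac4\pi\arctan\theta+o(1)}.$$
*The same holds if the infimum is restricted to the squared loss.*

**Remark 9** (Size of the gap). The number of examples needed for risk $\varepsilon$ is $\varepsilon^{-1/\alpha(\theta)+o(1)}$.

| margin $\theta$ | 0.3 | 0.2 | 0.1 | 0.05 | 0.01 |
|---|---|---|---|---|---|
| exponent $1/\alpha(\theta)$ | 2.69 | 3.98 | 7.88 | 15.7 | 78.5 |

By Remark 5, the one-sided loss achieves exponent $1$ in every column. The whole gap is thus caused by the penalty on margins above $\gamma$.

**Remark 10** (How small residuals become mistakes). By Lemma 2, the learner cannot afford to bring all margins closer to $\gamma$ than about $n^{-\alpha/2}$ using the direction $w$ alone. A residual of this size changes no sign. We therefore displace most examples very slightly in directions orthogonal to $w$, which gives the learner a cheap way to remove the residual. A fraction of about $n^{-\alpha}$ of the examples is displaced about $n^{\alpha/2}$ times further in the same directions. These examples are too rare to deter the learner, and on them the correction is large enough to reverse the prediction.

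**Remark 11** (Scope). The proof of Theorem 7 uses only the properties of the loss listed in Appendix A.1, so it also covers the Huber and log-cosh losses. For a non-constant rotation-invariant kernel, the same hard distribution and the same sample event serve for all sufficiently small $\lambda$. The bound on $R$ therefore also holds for minimum-norm interpolation.

Some restriction on $\theta$ is necessary. If $\theta>1/\sqrt2$, then $\langle yx,y'x'\rangle\ge2\theta^2-1>0$ for any two examples, and a single step with the linear kernel has zero risk. We do not claim that $1/3$ is the exact limit of the formula.

## 4 Concluding remarks

On noiseless data with a margin, asking the margins to concentrate turns a problem with rate $1/n$ into one with rate $n^{-(4/\pi)\arctan\theta}$. A suitable kernel attains this rate, and no choice of admissible kernel, scale, level or regularization improves the exponent.

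Two questions remain open. One is the exponent for $1/3\le\theta\le1/\sqrt2$. The other is whether selecting the configuration from the data, for example by cross-validation, can improve it. Our hard distribution depends on the configuration and does not settle this.

## A Technical appendix

### A.1 Preliminaries

**The loss.** Write $\ell(e)=\varphi(1-e)$, so that $\varphi(yh)=\ell(y-h)$. The function $\ell$ is even, with $\ell(0)=0$. Its derivative is nondecreasing and $1$-Lipschitz, and is positive and concave on $(0,\infty)$. Hence, for $e\ge0$ and $G\ge1$,
$$\ell'(Ge)\le G\ell'(e),\qquad G\ell(e)\le\ell(Ge)\le G^2\ell(e),\qquad\ell'(1)\le2\ell(1).\tag{1}$$

**Gradient descent** [15]. Let $L$ be a convex function on a Hilbert space with $\nu^{-1}$-Lipschitz gradient. Put $h_0=0$ and $h_{t+1}=h_t-\nu\nabla L(h_t)$. The update map is nonexpansive, and $L(h_t)$ is nonincreasing. For every $g$,
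$$L(h_{t+1})\le L(g)+\frac{\|h_t-g\|^2-\|h_{t+1}-g\|^2}{2\nu}.$$
Averaging over $t$, with $\mu=1/(2\nu T)$, gives
$$\frac1T\sum_{t=1}^TL(h_t)+\mu\|h_T-g\|^2\le L(g)+\mu\|g\|^2.\tag{2}$$

**Polynomial inequalities** [17]. Let a real polynomial of degree at most $m$ be bounded by $1$ in absolute value on an interval of length $\Lambda$. Its derivative is bounded there by $2m^2/\Lambda$ (Markov). At a real point at distance $x$ from the interval, the polynomial is bounded by $\exp(2m\sqrt{x/\Lambda})$ (Chebyshev).

**Schoenberg's theorem** [19]. Let $K:[-1,1]\to\mathbb R$ be continuous. Then $K(\langle x,x'\rangle)$ is positive semidefinite on spheres of every dimension if and only if
$$K(t)=\sum_{l\ge0}\kappa_lt^l,\qquad\kappa_l\ge0,\qquad\sum_l\kappa_l<\infty.\tag{3}$$

**Concentration** [9]. Let $O$ be uniform on $SO(d)$, and let $F$ be $1$-Lipschitz in the Hilbert–Schmidt metric. Then $\mathbb P\{|F(O)-\mathbb EF(O)|>t\}\le Ce^{-cdt^2}$, for absolute constants $C,c>0$.

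### A.2 Proofs of results in the main text

#### Proof of Lemma 2

Write $\alpha=\alpha(\vartheta)$. On the unit disc, define
$$\chi(z)=\frac{1-\vartheta^2}{1+\vartheta^2}\cdot\frac{1+z^2}{1-z^2},\qquad U(z)=\frac2\pi\arccos\chi(z),$$
using the principal branch. The map $\chi$ sends the disc into the right half-plane, and the circle minus $\{\pm1\}$ into the imaginary axis. It takes values in $[1,\infty)$ exactly on the two real slits $\vartheta\le|t|<1$. This gives the following properties.

- Off the slits, $U$ is even and analytic, with $0\le\operatorname{Re}U\le1$.
- On the circle minus $\{\pm1\}$, $\operatorname{Re}U=1$.
- On the two sides of a slit, $U$ has purely imaginary, opposite boundary values.
- We have $U(0)=\alpha$, because $\chi(0)=\cos(2\arctan\vartheta)$.
- For $v\in[-1,1]$ we have $0\le\chi(iv)\le\chi(0)<1$. So $U(iv)$ is real, and $\alpha\le U(iv)\le\alpha+C_\vartheta v^2$.

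*Part 1.* Since $\cosh$ is even, $W=\cosh(NU)$ extends analytically across the slits. It satisfies $|W|\le e^N$ on the disc, $|W|\le1$ on the slits, and $W(iv)\ge e^{N\alpha}/2$. For $\operatorname{Re}z\ne0$, put
$$f(z)=\operatorname{sign}(\operatorname{Re}z)-\frac{W(z)}\pi\int_{-1}^1\frac{dv}{W(iv)\,(z-iv)}.$$
By the Plemelj formula, the integral jumps by $2\pi/W(iv_0)$ when $z$ crosses the imaginary axis from left to right at $iv_0$. This cancels the jump of the sign, so $f$ extends analytically to the disc. The symmetry $v\mapsto-v$ shows that $f$ is real on the real axis.

On the slits, $|t-iv|\ge\vartheta$, so $|f(t)-\operatorname{sign}t|\le4e^{-N\alpha}/(\pi\vartheta)$. Throughout the disc,
$$|f(z)|\le1+\frac2\pi e^{N(1-\alpha)}\int_{-1}^1\frac{dv}{|z-iv|}\le Ce^{N(1-\alpha)}\log\frac e{|\operatorname{Re}z|}.$$
The logarithm is square integrable on circles of radius in $[1/2,1)$, uniformly in the radius. Parseval's identity then gives the bound on $\sum_jf_j^2$.

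*Part 2.* Integrate $(f-1)e^{-NU}$ around the boundary of the right half-disc slit along $[\vartheta,1]$. The integrand is bounded, and has continuous one-sided boundary values except at $z=1$. By Cauchy's theorem, the integral is zero.

On the vertical diameter, the term $fe^{-NU}$ is odd and contributes nothing. The two sides of the slit contribute at most $2a$ in absolute value, and the arc at most $\pi(B+1)e^{-N}$. Therefore
$$2a+2\pi Be^{-N}\ge\int_{-1}^1e^{-NU(iv)}\,dv\ge2e^{-C_\vartheta}N^{-1/2}e^{-N\alpha},$$
where the last step keeps only $|v|\le N^{-1/2}$. ∎

#### Proof of Lemma 4

Draw $n+1$ examples, and put $L(h)=\sum_{i\le n+1}\varphi(y_ih(x_i))$. Let $h_t$ be the gradient descent iterates on $L$ with step $\nu=1/(2n)\le1/(n+1)$. Let $h_t^{(i)}$ be the iterates with the $i$th term removed. Then $h_n^{(i)}$ is the output of Algorithm 1 on the other $n$ examples.

Put $F=L(g)+\|g\|^2$. Inequality (2), with $\mu=1$, gives $L(h_n)\le F$ and
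$$\sum_{t<n}L(h_t)\le L(0)+nF\le n(1+F).$$
Nonexpansiveness gives $\|h_n-h_n^{(i)}\|\le\nu\sum_{t<n}|\varphi'(y_ih_t(x_i))|$. A nonnegative function with $1$-Lipschitz derivative satisfies $\varphi'^2\le2\varphi$. By Cauchy–Schwarz,
$$\sum_i\|h_n-h_n^{(i)}\|^2\le2\nu^2n\sum_{t<n}L(h_t)\le\frac{1+F}2.$$

If $y_ih_n^{(i)}(x_i)\le0$, then either $y_ih_n(x_i)\le1/2$ or $\|h_n-h_n^{(i)}\|\ge1/2$. The first holds for at most $9F$ indices, and the second for at most $2(1+F)$. Taking expectations and using exchangeability gives $(n+1)\,\mathbb ER(\hat h)\le11\,\mathbb EF+2$. ∎

#### Proof of Theorem 6

Take $f$ from Lemma 2(1) with $\vartheta=b\theta$ and $e^{2N}=n$, and put $g(x)=f(b\langle w,x\rangle)$. Since $\ell(e)\le e^2/2$ and $b\ge1/2$,
$$\mathbb E\,\varphi\big(y\,g(x)\big)\le8\theta^{-2}n^{-\alpha(b\theta)}.$$
The kernel has the form (3) with $\kappa_l=(1-b^2)b^{2l}$, so
$$\|g\|^2\le\sum_l\frac{f_l^2b^{2l}}{\kappa_l}\le Cn^{1-\alpha(b\theta)}\log n.$$
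Finally, $\alpha(b\theta)\ge\alpha(\theta)-4/(\pi\log n)$. Lemma 4 completes the proof. ∎

#### Proof of Theorem 7

Choose $b\in(3\theta,1)$ so that
$$\beta:=\alpha(\theta/b)\le\alpha(\theta)+\delta/2.$$
Note that $\beta<\alpha(1/3)<1/2$. Fix $0<\epsilon\le\min\{1/40,\delta/20\}$, small enough in terms of $\theta$ and $b$ for Step 3 below. It suffices to prove a lower bound of $n^{-\beta-10\epsilon}$.

The constants $C,c$, the terms $o(1)$, and the meaning of "large $n$" depend only on $\theta$, $b$ and $\epsilon$. In particular, they are uniform over configurations.

Steps 1–5 treat rotation-invariant kernels $k(x,x')=K(\langle x,x'\rangle)$, with $K$ as in (3) and $K(1)>0$. A constant $K$ is covered by Step 2. Otherwise, rescale $K$ together with $\eta$ or $\lambda$ so that $\sum_{l\ge1}\kappa_l=1$.

We use the feature map $\Phi(x)=\bigoplus_l\sqrt{\kappa_l}\,x^{\otimes l}$, which is defined on the whole unit ball. Predictors are vectors in its target space, with $h(x)=\langle h,\Phi(x)\rangle$. The output $\hat h$ lies in the span of the $\Phi(x_i)$.

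Let $L(h)=\sum_{i\le n}\ell(y_i-h(x_i))$. For gradient descent put $\nu=\eta/n$ and $\mu=1/(2\nu T)$. For the ridge version put $\mu=n\lambda$. Define
$$J(h)=\frac{L(h)}\mu+\|h\|^2,\qquad\tau=\min\Big\{1,\frac{\ell(1)}\mu\Big\}.$$
In both versions,
$$J(\hat h)\le4\inf_gJ(g).\tag{4}$$
For gradient descent, this follows from (2) and $\|h_T\|^2\le2\|h_T-g\|^2+2\|g\|^2$.

**Step 1: clusters.** Our distributions are mixtures of labeled clusters. The centers lie in a finite-dimensional space $V$ and have norm at most $b_1=(1+b)/2$. Fix $n^3$ orthonormal vectors orthogonal to $V$. A point of the cluster with center $\mathbf c$ is
$$x=\mathbf c+\sqrt{1-\|\mathbf c\|^2}\;\omega,$$
where $\omega$ is uniform among these vectors.

Call a sample *regular* if its vectors $\omega$ are distinct and each cluster receives between half and twice its expected number of examples. We will use $O(\log^3n)$ clusters, each of mass at least $n^{-3/4}$. The probability of a repeated $\omega$ is at most $1/(2n)$. With a Chernoff bound, the sample is regular with probability at least $1-1/n$ for large $n$. Fix a regular sample from now on.

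If the vector $\omega$ of a test point $x$ does not occur in the sample, then $\hat h(x)=\hat h(\mathbf c)$. So a cluster of mass $p$ whose center has negative margin contributes at least $p/2$ to $P\{y\hat h(x)<0\}$.

Let $\mathbf c_i$ be the center of the $i$th example, and put $\xi_i=\Phi(x_i)-\Phi(\mathbf c_i)$. These vectors are orthogonal to one another and to all tensors over $V$. Their norms satisfy
$$\|\xi_i\|^2=K(1)-K(\|\mathbf c_i\|^2)\in[1-b_1^2,\,1].$$
They act as a built-in ridge penalty, an effect familiar from [6, 8]. We need two consequences.

First, every $h$ satisfies
$$\frac\tau4\sum_i\min\{(y_i-h(\mathbf c_i))^2,1\}\le J(h).\tag{5}$$
To see this, put $e_i=\min\{|y_i-h(\mathbf c_i)|,1\}$. Either $|\langle h,\xi_i\rangle|\ge e_i/2$, or $\ell(y_i-h(x_i))\ge\ell(e_i/2)\ge e_i^2\ell(1)/4$. Now sum over $i$, using $\sum_i\langle h,\xi_i\rangle^2\le\|h\|^2$.

Second, every $g$ made of tensors over $V$ satisfies
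$$\inf J\le\|g\|^2+C\tau\sum_{i:\,g(\mathbf c_i)\ne y_i}\max\{(y_i-g(\mathbf c_i))^2,1\}.\tag{6}$$
If $\ell(1)\le\mu$, this follows by evaluating $J$ at $g$ and using (1). Otherwise $\tau=1$, and we evaluate $J$ at the interpolant $g+\sum_i(y_i-g(\mathbf c_i))\,\xi_i/\|\xi_i\|^2$.

**Step 2: weak kernels.** Suppose that $K$ is constant, or that
$$n\tau K'(9\theta^2)<n^{\beta+8\epsilon}.\tag{7}$$
Take orthonormal vectors $w,u$ and two centers
$$\mathbf c_+=\theta(w+\sqrt2\,u),\qquad\mathbf c_-=\theta(-w+2\sqrt2\,u).$$
Give the first label $+1$ and mass $p=n^{-\beta-9\epsilon}$. Give the second label $-1$ and the remaining mass. This distribution lies in $\mathcal P_\theta$, and
$$\|\mathbf c_+\|^2=\langle\mathbf c_+,\mathbf c_-\rangle=3\theta^2,\qquad\|\mathbf c_-\|^2=9\theta^2.$$

Let $n_\pm$ be the cluster counts. By symmetry, each iterate and the ridge solution has the form $h=\sum_iy_ia_{y_i}\Phi(x_i)$ for two numbers $a_+,a_-$. Its value at $\mathbf c_+$ is
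$$v=K(3\theta^2)\,(n_+a_+-n_-a_-).$$
Its training residuals $1-y_ih(x_i)$ on the two clusters are
$$e_+=1-v-\sigma a_+,\qquad e_-=1+v-Ha_-,$$
where
$$\sigma=K(1)-K(3\theta^2),\qquad H=n_-\big(K(9\theta^2)-K(3\theta^2)\big)+K(1)-K(9\theta^2).$$
If $K$ is constant, then $H=0$. Otherwise $\sigma\ge2/3$ and $H\le nK'(9\theta^2)+1$, so (7) gives $\tau Hn_+/n_-=o(1)$.

We claim that the output has $v<0$. Suppose not. Since $K(3\theta^2)>0$, we then have
$$n_-a_-\le n_+a_+.\tag{8}$$
We show in each version that $a_->0$ and $a_-\ge a_+/4$. This contradicts (8), because $n_+/n_-=o(1)$.

*Ridge version.* Here $a_\pm=\ell'(e_\pm)/(2\mu)$. If $a_-\le0$, then $e_-\ge1$, which forces $a_->0$. So $a_->0$, and (8) gives $a_+>0$. Hence $0<e_+\le1$.

For non-constant $K$, it follows that $a_+\le\min\{1/\sigma,\ell'(1)/(2\mu)\}\le3\tau$. By (8), $Ha_-=o(1)$, which is also trivially true for constant $K$. Thus $e_-\ge3/4$, and (1) gives $a_-\ge3a_+/4$.

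*Gradient descent.* The update is $a_\pm\mapsto a_\pm+\nu\ell'(e_\pm)$. Since $n\nu K(1)\le1$, both components of this map are nondecreasing in both variables. The first step increases $a_+$ and $a_-$, so by induction neither ever decreases. Hence $e_\pm\ge0$ at all times. This gives $v\ge-1$, $e_+\le2$ and $\sigma a_+\le2$ at all times.

For non-constant $K$, the output therefore has $a_+\le\min\{3,\ell'(2)/(2\mu)\}\le3\tau$. As before, $Ha_-=o(1)$, and so $e_-\ge3/4$ at time $T$. Since $L$ is nonincreasing, at every earlier time
$$n_-\ell(e_-)\ge n_-\ell(3/4)-n_+\ell(2)\ge\Big(\frac32n_--16n_+\Big)\ell(1/2)\ge n_-\ell(1/2).$$
So $e_-\ge1/2$ throughout. It follows that $a_-\ge\nu T\ell'(1/2)>0$, while $a_+\le\nu T\ell'(2)\le4\nu T\ell'(1/2)$.

This proves the claim. The center $\mathbf c_+$ has negative margin, and the risk is at least $p/2\ge n^{-\beta-10\epsilon}$.

**Step 3: the direction $w$ alone leaves a residual.** Now suppose that $K$ is non-constant and (7) fails. Let $t_*$ be the smallest $t\in[\theta,3\theta]$ such that
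$$n\tau K'(t^2)\ge n^{\beta+8\epsilon}.\tag{9}$$
Put $M=2\lceil\log^3n\rceil$. Let $t_1,\dots,t_M$ consist of $M/2$ equally spaced points of $[t_*,b]$, including its endpoints, together with their negatives. Fix a unit vector $w$ and define
$$A(B)=\min_{\|g\|\le B}\ \max_j\,|g(t_jw)-\operatorname{sign}t_j|.$$
This function is nonincreasing and at most $1$. We claim that
$$A(B_1)\ge a_0,\qquad\text{where}\quad B_1=\sqrt{n\tau}\;n^{-\beta/2-2\epsilon},\quad a_0=n^{-\beta/2-\epsilon}.\tag{10}$$

Suppose that some $g$ with $\|g\|\le B_1$ has error below $a_0$. Let $\sum_lf_lt^l$ be the odd part of $t\mapsto g(tw)$. It also has error below $a_0$, because the grid is symmetric. By Cauchy–Schwarz, for $|z|\le1$,
$$\sum_l|f_l||z|^l\le B_1\sqrt{K(|z|^2)-\kappa_0}\le B_1.\tag{11}$$
Let $f$ be the truncation of this series at degree $m=\lceil2\log n/\log(1/b)\rceil$. On $|z|\le b$, the discarded terms total at most $B_1b^m\le a_0$. So $|f-1|\le2a_0$ at the positive grid points. Since $m^2/M=o(1)$, Markov's inequality gives
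$$|f-1|\le4a_0\quad\text{on }[t_*,b].$$

*Case $t_*=\theta$.* Apply Lemma 2(2) to $f(bz)$, with $\vartheta=\theta/b$, $e^N=\sqrt n$ and $B=n^{(1-\beta)/2-2\epsilon}\ge B_1$. This gives
$$4n^{-\beta/2-\epsilon}+n^{-\beta/2-2\epsilon}\ge\frac{c\,n^{-\beta/2}}{\sqrt{\log n}},$$
which is false for large $n$.

*Case $t_*>\theta$.* Equality holds in (9) at $t_*$. Since $K(t_*^2)-\kappa_0\le K'(t_*^2)$, inequality (11) gives $|f|\le n^{2\epsilon}$ on the disc $|z|\le t_*$.

Choose $\vartheta\in(0,1)$, depending only on $\theta$ and $b$, so that for large $n$
$$\exp\Big(2m\sqrt{(1-\vartheta)/(b-3\theta)}\Big)\le n^{\beta/4}.$$
Chebyshev's inequality then gives $|f-1|\le4n^{-\beta/4}$ on $[\vartheta t_*,t_*]$. Apply Lemma 2(2) to $f(t_*z)$ with $e^N=n^{\beta/4}$. This gives
$$5n^{2\epsilon-\beta/4}\ge\frac{c\,n^{-\alpha(\vartheta)\beta/4}}{\sqrt{\log n}}.$$
This is false for large $n$ provided that $8\epsilon<\beta(1-\alpha(\vartheta))$, which is the remaining condition on $\epsilon$. Hence (10) holds.

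**Step 4: the hard distribution.** Consider the radii $B_1M^{-l}$ for $0\le l\le\lfloor\epsilon\log n/\log M\rfloor$. By (10), $A$ lies between $1/n$ and $1$ at all of them. Comparing consecutive radii, we find $B\in[n^{-\epsilon}B_1,\,B_1/M]$ such that
$$A(MB)\ge a/D,\qquad\text{where}\quad a=A(B)\in[a_0,1],\quad D=M^{2/\epsilon}.\tag{12}$$
Both $M$ and $D$ are bounded by fixed powers of $\log n$.

Take orthonormal vectors $u_1,\dots,u_M$ orthogonal to $w$, and define
$$q_j=\frac a{B\sqrt{K'(t_j^2)}},\qquad G=\frac{10D}a,\qquad r_j=Gq_j,\qquad p=\frac{B^2}{n\tau D^2}.$$
By (9), $B^2K'(t_j^2)\ge n^{2\epsilon}$. Therefore, for large $n$,
$$q_j\le r_j\le10Dn^{-\epsilon},\qquad n^{-\beta-7\epsilon}\le p\le n^{-\beta}.\tag{13}$$
For each $j$, we use three clusters, all with label $\operatorname{sign}t_j$:

- two *rare* clusters with centers $t_jw\pm r_ju_j$, each of mass $p$;
- one *common* cluster with center $t_jw+q_ju_j$, of mass $1/M-2p$.

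All centers have norm at most $b_1$ for large $n$. Every example satisfies $y\langle w,x\rangle=|t_j|\ge\theta$, so the distribution lies in $\mathcal P_\theta$.

Grouping tensors by their number of factors $u_j$, write
$$\Phi(t_jw+ru_j)=\Phi(t_jw)+\sum_{l\ge1}r^l\zeta_{j,l},\qquad\|\zeta_{j,l}\|^2=\frac{K^{(l)}(t_j^2)}{l!}.\tag{14}$$
The vectors $\zeta_{j,l}$ are orthogonal to one another and to every $\Phi(tw)$.

Let $g_0$ attain $A(B)$. We may take it in the span of the $\Phi(t_jw)$. Put $d_j=\operatorname{sign}t_j-g_0(t_jw)$, so that $|d_j|\le a$, and define
$$g=g_0+\sum_j\frac{d_j}{q_jK'(t_j^2)}\,\zeta_{j,1}.$$
Then $\|g\|^2\le(M+1)B^2$ and $g(t_jw+ru_j)=g_0(t_jw)+d_jr/q_j$. So $g$ fits every common center exactly, and its residual at a rare center is at most $a(G+1)\le11D$. A regular sample has at most $4Mnp$ rare examples. By (4) and (6),
$$J(\hat h)\le C\big(MB^2+\tau MnpD^2\big)\le CMB^2.\tag{15}$$

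**Step 5: a rare cluster is misclassified.** Each common cluster has at least $n/(4M)$ examples. By (5) and (15), for every $j$ and large $n$,
$$|\hat h(t_jw+q_ju_j)-\operatorname{sign}t_j|\le\frac{CMB}{\sqrt{n\tau}}\le CMn^{-\epsilon}a_0\le\frac a{2D}.$$
On the other hand, (15) gives $\|\hat h\|\le MB$. By (12), there is an index $j$ with
$$|\hat h(t_jw)-\operatorname{sign}t_j|\ge a/D.$$
Fix this index and drop it from the notation. Put $\Delta=\hat h(tw+qu)-\hat h(tw)$. The last two displays imply
$$|\Delta|\ge\frac a{2D},\qquad|\hat h(tw)|\le\frac32+|\Delta|.\tag{16}$$

We next show that $\hat h$ is nearly linear in the direction $u$, out to the rare centers. By (14),
$$\hat h(tw\pm ru)=\hat h(tw)\pm G\Delta+E_\pm,\qquad E_\pm=\sum_{l\ge2}\big((\pm r)^l\mp Gq^l\big)\langle\hat h,\zeta_l\rangle.$$
Since $Gq^l\le r^l$, Cauchy–Schwarz and Taylor's theorem give
$$E_\pm^2\le4\|\hat h\|^2\sum_{l\ge2}\frac{K^{(l)}(t^2)}{l!}r^{2l}\le2\|\hat h\|^2r^4K''(t^2+r^2).$$

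Split the power series of $K''(t^2+r^2)$ at degree $m'=\lceil C\log n\rceil$. Since $t^2+r^2\le b_1^2$ and $\sum_{l\ge1}\kappa_l=1$, a large enough $C$ makes the higher terms total at most $1/n$. By (9), this is at most $K'(t^2)$. The lower terms total at most
$$m'\theta^{-2}(1+r^2/\theta^2)^{m'}K'(t^2).$$
With (13), we obtain $K''(t^2+r^2)\le CK'(t^2)\log n$. Now use (15) and the identity $B^2r^2K'(t^2)=100D^2$ to get
$$E_\pm^2\le CMD^2r^2\log n=o(1).$$

By (16), $G|\Delta|\ge5$. Since $G\ge10$,
$$G|\Delta|-|\hat h(tw)|\ge\frac9{10}G|\Delta|-\frac32\ge3.$$
So $\hat h(tw+ru)$ and $\hat h(tw-ru)$ have opposite signs, and both have absolute value at least $2$. These two centers carry the same label, so one of them has negative margin. The risk is at least $p/2\ge n^{-\beta-10\epsilon}$.

In both Step 2 and Step 4, the dimension is at most $n^3+M+1\le2n^3$. This proves the theorem for rotation-invariant kernels.

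**Step 6: general admissible kernels.** For $d\ge3$, let $O$ be uniform on $SO(d)$. Define $K_d(t)=\mathbb E\,k(Ox,Ox')$, where $x,x'\in\mathbb R^d$ are any unit vectors with inner product $t$. The functions $K_d$ are uniformly bounded and equicontinuous, so a subsequence converges uniformly to some $K$.

By Schoenberg's theorem, $K$ has the form (3). Moreover,
$$0<\inf_xk(x,x)\le K(1)\le\sup_xk(x,x).$$
The given parameters are therefore also valid for $K$. Let $P$ be the finitely supported distribution constructed above for $K$ and these parameters.

A bounded uniformly continuous function is a uniform limit of Lipschitz functions. Concentration on $SO(d)$ thus gives $k(Ox,Ox')\to K(\langle x,x'\rangle)$ in probability along the subsequence, for each pair of inputs in the support of $P$. Hence there are rotated copies of $P$ on whose support the Gram matrix of $k$ is arbitrarily close to that of $K$. All these copies lie in $\mathcal P_\theta$.

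For a fixed sample, the predictions on the support depend continuously on this Gram matrix. For finitely many gradient steps, this is immediate. For the ridge version, the coefficients are the unique solution of
$$2\mu a_i=\ell'\Big(1-y_i\sum_jy_ja_jk(x_i,x_j)\Big),\qquad i\le n.$$
They stay bounded because $L(\hat h)\le L(0)$, and continuity follows by passing to limits in these equations.

There are only finitely many regular samples, and the margins found in Steps 2 and 5 are strictly negative. A sufficiently close rotated copy preserves all of these signs at once. ∎

Corollary 8 follows from Theorems 6 and 7 by letting $\delta\to0$.
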